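# Sharp Spectral Constraints for Implicit Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Kernel Learning (IKL) trains a sampler for the spectral distribution of a kernel. Li et al. (2019) show that the resulting MMD GAN loss is weak, continuous and differentiable almost everywhere when the kernels are uniformly Lipschitz. They enforce this by bounding the spectral variance, and they ask for weaker or necessary conditions. The weakest moment condition known so far is a bounded first moment.

We determine exactly which constraints on the size of the frequencies suffice. Under a mild smoothness assumption on the networks, it is enough to bound $\mathbb E\min\{\|\omega\|,\|\omega'\|\}^2$, where $\omega,\omega'$ are independent frequencies, and no weaker constraint works. The loss may then fail to be Lipschitz on every open set, so the usual proof is unavailable. For networks that are only Lipschitz, we show that the first moment is necessary. We also determine, up to universal constants, the minimax rate of kernel alignment for every class of kernels. This corrects and sharpens the consistency theorem for IKL.

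## 1 Introduction

The quality of a kernel method depends on its kernel, and it is natural to let the data choose it. In generative modeling, MMD GAN (Li et al., 2017) does so by maximizing the maximum mean discrepancy (MMD; Gretton et al., 2012) over a learned feature map. In supervised learning, Sinha and Duchi (2016) reweight random features by kernel alignment. IKL (Li et al., 2019) serves both tasks by learning a network that samples the frequencies of the kernel.

Such a sampler has to be constrained, because high frequencies make the loss rough. The main theorem of Li et al. (2019, Section 3.2) assumes uniformly Lipschitz kernels, which they obtain from a bound on $\mathbb E\|\omega\|^2$. Zhou et al. (2019) also use second moments, for data-dependent kernels. Ansari et al. (2020, Theorems 1 and 2) need only a bound on $\mathbb E\|\omega\|$, which is the weakest moment condition we know of. Continuity in the weak topology is well understood (Sriperumbudur, 2016; Arbel et al., 2018). Differentiability of the maximized loss is proved along the route of Arjovsky et al. (2017), by first showing that the loss is locally Lipschitz. Li et al. (2019, Appendix C.3) leave necessary or weaker sufficient conditions open.

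In this paper, we answer that question for constraints on the law of $\|\omega\|$. We first introduce the *min-variance* of a spectral distribution (Section 2). We then prove that a bounded min-variance gives the conclusions of the IKL theorem for mildly smooth networks, and that it is the exact threshold (Section 3). Next, we give matching upper and lower bounds for the alignment stage of Random Kitchen Sinks (Section 4). Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2 Kernel Learning

By Bochner's theorem, a continuous, real, shift-invariant kernel with $k(0)=1$ is the Fourier transform of a symmetric probability distribution. IKL represents this distribution as the law of $\omega=h_\psi(\nu)$, where $\nu$ has a fixed base distribution:
$$k_\psi(x,x')=k_\psi(x-x')=\mathbb E_\nu\cos\big(h_\psi(\nu)^\top(x-x')\big).$$
We allow any measurable sampler whose output has a symmetric law.

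### 2.1 Min-Variance

For a random variable $R\ge0$ with an independent copy $R'$, define
$$V(R)=\mathbb E\min\{R,R'\}^2=2\int_0^\infty r\,\mathbb P(R>r)^2\,dr. \tag{1}$$
The min-variance of the sampler is $V_\psi=V(\|h_\psi(\nu)\|)$. Since $\min\{R,R'\}^2\le RR'$,
$$V(R)\le(\mathbb ER)^2\le\mathbb ER^2 .$$
The three quantities give different constraints. Suppose $\mathbb P(R>r)=1/(r\log^s r)$ for large $r$. Then $\mathbb ER^2$ is always infinite, $\mathbb ER$ is finite exactly when $s>1$, and $V(R)$ is finite exactly when $s>1/2$.

**Evaluation.** If $R_{(1)}\le\dots\le R_{(m)}$ are the sorted norms of $m$ sampled frequencies, then $\binom m2^{-1}\sum_j(m-j)R_{(j)}^2$ is an unbiased estimate of $V_\psi$.

## 3 MMD GAN with IKL

Let $\mathbb P_{\mathcal X}$ be the data distribution on a Euclidean space. Let $\mathbb P_\theta$ be the law of the generator output $g_\theta(z)$, with $\theta\in\mathbb R^p$. For a critic $f_\varphi$, write $k_{\psi,\varphi}(x,x')=k_\psi(f_\varphi(x)-f_\varphi(x'))$ and
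$$M_{\psi,\varphi}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P,\mathbb P}\,k_{\psi,\varphi}-2\,\mathbb E_{\mathbb P,\mathbb Q}\,k_{\psi,\varphi}+\mathbb E_{\mathbb Q,\mathbb Q}\,k_{\psi,\varphi}\in[0,4].$$
We abbreviate $M_{\psi,\varphi}(\theta)=M_{\psi,\varphi}(\mathbb P_{\mathcal X},\mathbb P_\theta)$ and $F_\varphi(\theta,z)=f_\varphi(g_\theta(z))$. The generator minimizes
$$\mathcal L(\theta)=\sup_{\psi\in\Psi,\ \varphi\in\Phi}M_{\psi,\varphi}(\theta).$$
The nonempty sets $\Psi$ and $\Phi$ are arbitrary and need not be compact.

### 3.1 Property of MMD GAN under a Min-Variance Constraint

The first assumption follows from the conditions on the networks in Li et al. (2019). The second asks for a first-order expansion, but only on average over $z$ and only at almost every $\theta$.

**Assumption 1.** The critics have a common Lipschitz constant $L_f$. At every $\theta$,
$$\sup_\varphi\mathbb E_z\|F_\varphi(\theta+v,z)-F_\varphi(\theta,z)\|=O(\|v\|)\quad\text{as }v\to0 .$$

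**Assumption 2.** At almost every $\theta$ there are $\alpha>0$ and matrices $J_\varphi(z)$ with $\sup_\varphi\mathbb E_z\|J_\varphi(z)\|<\infty$ such that
$$\sup_\varphi\mathbb E_z\|F_\varphi(\theta+v,z)-F_\varphi(\theta,z)-J_\varphi(z)v\|=O(\|v\|^{1+\alpha})\quad\text{as }v\to0 .$$

**Theorem 1.** Let Assumption 1 hold, together with one of the following:

- **(a)** the kernels $k_\psi$ have a common Lipschitz constant;
- **(b)** $\sup_\psi V_\psi<\infty$, and Assumption 2 holds.

Then:

1. $\mathbb P_n\xrightarrow{D}\mathbb P_{\mathcal X}$ implies $\sup_{\psi,\varphi}M_{\psi,\varphi}(\mathbb P_{\mathcal X},\mathbb P_n)\to0$. The converse holds if the MMD of some $k_{\psi,\varphi}$ metrizes weak convergence.
2. $\mathcal L$ is continuous everywhere and Fréchet differentiable almost everywhere.
3. In case (b), at almost every $\theta$, each $M_{\psi,\varphi}$ that attains the supremum at $\theta$ is differentiable at $\theta$, with gradient $\nabla\mathcal L(\theta)$.

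Case (a) is the theorem of Li et al. (2019), without its compactness and differentiability hypotheses. Their proof uses the condition for the converse in part 1, by assuming that the family contains a Gaussian kernel with the identity critic. Part 1 is also essentially covered by Sriperumbudur (2016, Theorem 3.2).

The new content is differentiability in case (b). There, $\mathcal L$ can fail to be Lipschitz on every open set (Appendix C.1). Part 3 says that its gradient is nevertheless obtained by freezing an optimal kernel and critic.

Assumption 2 holds for standard architectures.

**Lemma 2.** Let $g_\theta$ be a feed-forward ReLU network with weights and biases $\theta$, and let $\mathbb E\|z\|^2<\infty$. Assumptions 1 and 2 hold in each of these cases:

1. The critics have uniformly bounded and uniformly Lipschitz Jacobians. Examples are softplus or tanh networks of fixed architecture with bounded weights.
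2. The critics are ReLU networks of fixed architecture with bounded weights, and independent isotropic Gaussian noise of fixed positive variance is added to the generator output.

### 3.2 Study of Necessary Constraints

A *constraint* is a nonempty set $\mathcal R$ of laws on $[0,\infty)$ that is closed under countable mixtures. This includes every moment constraint $\mathbb E\rho(R)\le u$ with $\rho\ge0$, every bound on the tail of $R$, and every single law.

We say that $\mathcal R$ is *sufficient* for a class of networks if $\mathcal L$ is differentiable almost everywhere whenever the networks belong to the class and each $\|h_\psi(\nu)\|$ has its law in $\mathcal R$. The dimensions and the data distribution are arbitrary.

**Theorem 3.** Let $\mathcal R$ be a constraint.

1. $\mathcal R$ is sufficient for the networks satisfying Assumptions 1 and 2 if and only if $\sup_{\mathcal R}V(R)<\infty$. Otherwise, a single kernel, the identity critic and a linear generator can make $\mathcal L$ non-differentiable almost everywhere.
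2. $\mathcal R$ is sufficient for the networks satisfying Assumption 1 if and only if $\sup_{\mathcal R}\mathbb ER<\infty$. Otherwise, a single kernel, the identity critic and a Lipschitz $C^1$ generator can make $\mathcal L$ non-differentiable on a set of positive measure.

Thus the min-variance in Theorem 1(b) cannot be replaced by any weaker constraint, and Assumption 2 cannot be dropped. The "if" direction of part 2 is essentially due to Ansari et al. (2020).

**Comparison with Existing Works.** Classical results of Weiss and Zygmund (1959) and Stein and Zygmund (1964) derive differentiability from square-integrable, two-sided bounds on second differences. They do not apply directly to a learned kernel, since a supremum preserves only the lower bound. One-sided bounds have been studied in connection with semiconcavity (Zajíček, 2018), but semiconcave and semiconvex functions are locally Lipschitz, and our losses need not be. Our main tool, Lemma 7, shows that square integrability of the negative part alone is enough.

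## 4 Random Kitchen Sinks with IKL

Let $(x_i,y_i)_{i=1}^n$ be i.i.d., with $x_i\in\mathcal X$, $|y_i|\le1$ and $n\ge2$. The population and empirical alignments are
$$T(k)=\mathbb E[yy'k(x,x')],\qquad \hat T(k)=\frac1{n(n-1)}\sum_{i\ne j}y_iy_jk(x_i,x_j).$$
Given a class $\mathcal H$ of samplers and independent draws $\nu_1,\dots,\nu_m$, put
$$\hat k_h(x,x')=\frac1m\sum_{j=1}^m\cos\big(h(\nu_j)^\top(x-x')\big),\qquad \hat{\mathcal K}=\{\hat k_h:h\in\mathcal H\}.$$
Let $\hat h$ maximize $\hat T(\hat k_h)$. We assume that all suprema are measurable.

Li et al. (2019, Section 4.2) bound $|T(\hat k_{\hat h})-\sup_hT(k_h)|$ by terms of order $n^{-1/2}+m^{-1/2}$ and two Rademacher complexities. These are the complexities of the unions of the RKHS unit balls of the kernels $k_h$ and of the kernels $\hat k_h$. The two-sided statement fails in general, because $\hat h$ can memorize the $\nu_j$ (Appendix D.3). We bound the side that measures suboptimality, and we identify the complexity that governs it.

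### 4.1 Consistency and Minimax Rates

**Definition.** For a class $\mathcal K$ of kernels with $k(x,x)=1$, consider
$$\frac1n\,\mathbb E_\sigma\sup_{k\in\mathcal K}\sum_{i=1}^n\sigma_ik(x_0,x_i),$$
where the $\sigma_i$ are independent uniform signs. Let $\mathfrak S_n(\mathcal K)$ be its mean over i.i.d. data $x_0,\dots,x_n$. Let $\mathfrak S_n^*(\mathcal K)$ be its supremum over $x_0,\dots,x_n\in\mathcal X$.

The first quantity is the Rademacher average for pairwise losses of Kar et al. (2013). It never exceeds the expected complexity of the union of unit balls, because $k(x_0,\cdot)$ has norm one. The minimax excess alignment is
$$\mathcal E_n(\mathcal K)=\inf_{\tilde k}\ \sup_{\mathbb P}\ \mathbb E\Big[\sup_{k\in\mathcal K}T(k)-T(\tilde k)\Big].$$
Here $\tilde k$ ranges over possibly randomized estimators with values in $\mathcal K$, and $\mathbb P$ over laws on $\mathcal X\times[-1,1]$.

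**Theorem 4.**

1. With probability at least $1-2\delta$,
$$\sup_{h\in\mathcal H}T(k_h)-T(\hat k_{\hat h})\le4\,\mathfrak S_{n-1}(\hat{\mathcal K})+\sqrt{\frac{32\log(1/\delta)}n}+\sqrt{\frac{\log(1/\delta)}{2m}} .$$
2. For every domain $\mathcal X$ and every class $\mathcal K$,
$$\tfrac1{128}\,\mathfrak S_n^*(\mathcal K)\le\mathcal E_n(\mathcal K)\le8\,\mathfrak S_n^*(\mathcal K).$$

The gain over the complexity of the unit balls can be polynomial.

**Corollary 5.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$. For $0<q\le2$, let $\mathcal K_q$ consist of all kernels with $\mathbb E\|\omega\|^q\le1$. In every dimension,
$$\mathcal E_n(\mathcal K_q)\le256\,n^{-\min\{q,1\}/2}.$$
If $d\ge n^2$, this order is exact, whereas the expected Rademacher complexity of the union of the unit balls can be at least $n^{-q/4}/(2\pi)$.

Under a first-moment constraint, for instance, the true rate is $n^{-1/2}$, while the earlier bound gives at best $n^{-1/4}$.

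## 5 Discussion

The variance constraint of IKL is stronger than either application requires. For differentiability of the MMD GAN loss, the exact constraint is the min-variance for mildly smooth networks and the first moment for Lipschitz networks. For alignment, the first moment is the weakest power moment that gives a dimension-free $n^{-1/2}$ rate.

On regular tails, the min-variance and the first moment differ by a logarithmic factor, and Theorem 3 shows that no larger gain is possible. Its necessity statements concern constraints, not individual kernels. For example, the Laplace kernel has infinite min-variance but is covered by Theorem 1(a). Finally, Section 3 concerns the population loss. We have not tested the min-variance as a training penalty.

## A Proof of Theorem 1

Write $\Delta_w^2U(x)=U(x+w)-2U(x)+U(x-w)$. The positive and negative parts of a number $s$ are $s^+$ and $s^-$. In case (b), let $V=\sup_\psi V_\psi$.

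### A.1 Kernel Estimates

**Lemma 6.** Suppose $V<\infty$.

1. For each $\beta\in(0,1)$, the kernels $k_\psi$ are $\beta$-Hölder with a common constant.
2. There are nondecreasing functions $\mu_\psi(t)=t\,a_\psi(t)$ with $|\Delta_w^2k_\psi(u)|\le\mu_\psi(\|w\|)$ for all $u,w$, and
$$a_\psi\le8\sqrt V,\qquad\lim_{t\to0}a_\psi(t)=0,\qquad\|a_\psi\|_{L^2((0,\infty),\,dt/t)}\le8\sqrt V .$$

*Proof.* Let $\omega=h_\psi(\nu)$, $R=\|\omega\|$ and $\kappa(r)=r\,\mathbb P(R>r)$. Then $\kappa(r)^2=r^2\,\mathbb P(\min\{R,R'\}>r)$. Hence $\kappa\le\sqrt V$, and $\kappa(r)\to0$ as $r\to\infty$. By (1), $\int_0^\infty\kappa^2\,dr/r\le V/2$.

The bound on $\kappa$ gives $\mathbb ER^\beta\le1+\beta\sqrt V/(1-\beta)$. Part 1 follows from $|\cos s-\cos s'|\le2|s-s'|^\beta$.

For part 2, we have $\Delta_w^2k_\psi(u)=2\,\mathbb E[\cos(\omega^\top u)(\cos(\omega^\top w)-1)]$. So we may take $\mu_\psi(t)=4\,\mathbb E\min\{1,t^2R^2\}$. Then
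$$a_\psi(t)=\frac4t\int_0^12s\,\mathbb P(R>s/t)\,ds=8\int_0^1\kappa(s/t)\,ds .$$
The three claims follow from the bound on $\kappa$, dominated convergence and Minkowski's integral inequality, respectively. ∎

### A.2 Weakness and Continuity

In both cases the kernels are $\beta$-Hölder with a common constant $C$. We take $\beta=1$ in case (a), and any $\beta<1$ in case (b).

Suppose the generated feature vector $Y$ is replaced by a vector $\tilde Y$ on the same probability space. Changing one argument of the kernel at a time shows that $M_{\psi,\varphi}$ changes by at most
$$4\,\mathbb E\min\{2,\,C\|Y-\tilde Y\|^\beta\}\le4C\,(\mathbb E\|Y-\tilde Y\|)^\beta. \tag{2}$$

If $\mathbb P_n\xrightarrow{D}\mathbb P_{\mathcal X}$, Skorokhod's theorem gives $x_n\sim\mathbb P_n$ and $x\sim\mathbb P_{\mathcal X}$ with $x_n\to x$ almost surely. Then
$$\sup_{\psi,\varphi}M_{\psi,\varphi}(\mathbb P_{\mathcal X},\mathbb P_n)\le4\,\mathbb E\min\{2,\,C(L_f\|x_n-x\|)^\beta\}\to0 .$$
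The converse holds because the supremum dominates each member of the family.

By (2) and Assumption 1, $|\mathcal L(\theta+v)-\mathcal L(\theta)|=O(\|v\|^\beta)$ at every $\theta$. This proves continuity. In case (a), the bound holds everywhere with $\beta=1$. Such a function is differentiable almost everywhere by Stepanov's theorem (Federer, 1969, 3.1.9). It remains to treat case (b).

### A.3 A One-Sided Criterion

**Lemma 7.** Let $U:\mathbb R^p\to\mathbb R$ be Borel and locally bounded, and let $e$ be a unit vector. If
$$x\mapsto\int_0^1\big[(\Delta^2_{te}U(x))^-\big]^2\,\frac{dt}{t^3}$$
is locally integrable, then the distributional derivative $\partial_eU$ belongs to $L^2_{\rm loc}$.

*Proof.* Fix $\rho>3$, and let $B_s$ be the ball of radius $\rho+s$ about the origin. For $0<t\le1$, put
$$d_t=\Delta^2_{te}U/t,\qquad P(t)=\|d_t^+\|_{L^2(B_t)},\qquad N(t)=\|d_t^-\|_{L^2(B_3)} .$$
By hypothesis,
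$$\int_{1/2}^1\sum_{j\ge0}N(2^{-j}t)^2\,\frac{dt}t=\int_0^1N(t)^2\,\frac{dt}t<\infty .$$
So there is $t_0\in[1/2,1]$ such that $\sum_jN(t_j)^2<\infty$, where $t_j=2^{-j}t_0$.

*The negative parts control the positive parts.* Let $t\le1/2$, and define
$$Au(x)=u(x)+\tfrac12u(x+te)+\tfrac12u(x-te).$$
Expanding the differences gives $d_{2t}=Ad_t$. Therefore
$$0\le Ad_t^+\le d_{2t}^++Ad_t^- .$$
For $u\ge0$, dropping the cross terms gives
$$(Au(x))^2\ge u(x)^2+\tfrac14u(x+te)^2+\tfrac14u(x-te)^2 .$$
We take norms in $L^2(B_{2t})$ and use $B_t\subset B_{2t}\pm te\subset B_3$. This yields
$$\sqrt{3/2}\;P(t)\le P(2t)+2N(t).$$
With $\lambda=\sqrt{2/3}<1$, iteration gives
$$P(t_j)\le\lambda^jP(t_0)+2\sum_{l=1}^j\lambda^{j-l+1}N(t_l).$$
By Young's convolution inequality, $(P(t_j))_j$ is square summable. Hence
$$\sum_j\|d_{t_j}\|^2_{L^2(B_0)}<\infty. \tag{3}$$

*The difference quotients are bounded.* Let $q_t(x)=(U(x+te)-U(x))/t$. Then $q_{2t}(x)$ is the average of $q_t(x)$ and $q_t(x+te)$, and $d_t(x+te)$ is their difference. Thus
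$$\tfrac12q_t(x)^2+\tfrac12q_t(x+te)^2=q_{2t}(x)^2+\tfrac14d_t(x+te)^2 .$$
Integrating over $B_{2t-3}$ gives
$$\|q_t\|^2_{L^2(B_{t-3})}\le\|q_{2t}\|^2_{L^2(B_{2t-3})}+\tfrac14\|d_t\|^2_{L^2(B_0)} .$$
By (3), the sequence $q_{t_j}$ is bounded in $L^2(B_{-3})$. It converges to $\partial_eU$ in the sense of distributions, so $\partial_eU\in L^2(B_{-3})$. Since $\rho$ is arbitrary, the lemma follows. ∎

Recall that $U$ is *approximately differentiable* at $x$, with gradient $\xi$, if for each $\epsilon>0$ the set
$$\{v:|U(x+v)-U(x)-\xi^\top v|>\epsilon\|v\|\}$$
has Lebesgue density zero at the origin. Functions in $W^{1,2}_{\rm loc}$ are approximately differentiable almost everywhere (Evans and Gariepy, 1992, Section 6.1).

### A.4 Differentiability

**Step 1: linearize the networks.** Let $\theta$ be a point where Assumption 2 holds. Let $\tilde M^\theta_{\psi,\varphi}(v)$ be $M_{\psi,\varphi}(\theta+v)$ with the features $F_\varphi(\theta+v,z)$ replaced by $F_\varphi(\theta,z)+J_\varphi(z)v$. It is continuous in $v$ and takes values in $[0,4]$.

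Apply (2) with $\beta<1$ so close to one that $(1+\alpha)\beta>1$. We obtain an integer $K\ge1$ such that, for all $\psi$, $\varphi$ and $v\in\mathbb R^p$,
$$\mathbb E\|J_\varphi\|\le K,\qquad|M_{\psi,\varphi}(\theta+v)-\tilde M^\theta_{\psi,\varphi}(v)|\le K\|v\|^{1+1/K}. \tag{4}$$
Indeed, (2) gives the second bound for small $v$. Enlarging $K$ extends it to all $v$, because the left side is at most $4$.

Let $E_K$ be the set of points $\theta$ where (4) holds, with a choice of the matrices fixed at each point. The sets $E_K$ cover almost all of $\mathbb R^p$. Fix $K$ with $E_K\neq\emptyset$.

For $\theta\in E_K$, put $S=\|J_\varphi(z)\|+\|J_\varphi(z')\|$, with $z,z'$ independent. Lemma 6, applied to the two terms of the MMD that depend on $v$, gives
$$|\Delta^2_w\tilde M^\theta_{\psi,\varphi}(v)|\le3\,\mathbb E\mu_\psi(S\|w\|)=\|w\|\,b(\|w\|),\qquad b(t)=3\,\mathbb E[S\,a_\psi(St)]. \tag{5}$$
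The function $b$ depends on $\theta,\psi,\varphi$. However, $\mathbb ES\le2K$ and the measure $dt/t$ is invariant under dilations. With $B=48K\sqrt V$, Lemma 6, dominated convergence and Minkowski's inequality therefore give
$$b\le B,\qquad\lim_{t\to0}b(t)=0,\qquad\|b\|_{L^2(dt/t)}\le B. \tag{6}$$

**Step 2: approximate differentiability.** Let $U$ be the supremum of the continuous functions
$$u(x)=\tilde M^\theta_{\psi,\varphi}(x-\theta)-K\|x-\theta\|^{1+1/K},\qquad\theta\in E_K,\ \psi\in\Psi,\ \varphi\in\Phi .$$
By (4), $U\le\mathcal L$ everywhere. Choosing $\theta=x$ shows that $U=\mathcal L$ on $E_K$. Also, $U$ is lower semicontinuous and locally bounded.

The gradient of $\|\cdot\|^{1+1/K}$ is globally $(1/K)$-Hölder. So the second differences of this function are at most a constant times $\|w\|^{1+1/K}$. Together with (5) and (6), this gives a constant $C_K$ such that
$$\int_0^1|\Delta^2_{te}u(x)|^2\,\frac{dt}{t^3}\le C_K$$
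for every $u$ in the family, every $x$ and every unit vector $e$.

Fix $x$, and choose members $u_n$ with $u_n(x)\to U(x)$. Since $U\ge u_n$,
$$\Delta^2_wU(x)\ge\Delta_w^2u_n(x)-2\big(U(x)-u_n(x)\big).$$
Hence $(\Delta^2_wU(x))^-\le\liminf_n|\Delta^2_wu_n(x)|$. By Fatou's lemma, the integral in Lemma 7 is at most $C_K$ at every $x$. Thus $U\in W^{1,2}_{\rm loc}$.

Almost every point of the Borel set $\{U=\mathcal L\}$ is both a density point of that set and a point of approximate differentiability of $U$. At such a point $\mathcal L$ is approximately differentiable too. This covers $E_K$ up to a null set.

**Step 3: Fréchet differentiability.** We use a density argument in the spirit of Stein and Zygmund (1964). Let $\mathcal L$ have approximate gradient $\xi$ at $\theta\in E_K$, and put
$$\ell(v)=\mathcal L(\theta+v)-\mathcal L(\theta)-\xi^\top v .$$
For $\|v'\|\le2r$ and $\|w\|\le r$, (4)–(6) give
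$$2M_{\psi,\varphi}(\theta+v')\le\mathcal L(\theta+v'+w)+\mathcal L(\theta+v'-w)+B\|w\|+4K(3r)^{1+1/K}.$$
Taking the supremum over $\psi,\varphi$, we get, uniformly in these $v'$ and $w$,
$$\Delta_w^2\ell(v')\ge-B\|w\|-o(r). \tag{7}$$

Fix $\epsilon\in(0,1)$, and let $Z=\{v:|\ell(v)|>\epsilon\|v\|\}$. The part of $Z$ in the ball of radius $3r$ has volume $o(r^p)$. So for all small $r$ and every $v$ with $\|v\|=r$, there is $w$ with $\|w\|\le\epsilon r$ such that none of $v-w$, $v+w$, $v+2w$ lies in $Z$. At these three points, $|\ell|\le3\epsilon r$.

Applying (7) at $v'=v$ gives
$$\ell(v)\le\tfrac12\big(\ell(v+w)+\ell(v-w)\big)+B\epsilon r+o(r).$$
Applying it at $v'=v+w$ gives
$$\ell(v)\ge2\ell(v+w)-\ell(v+2w)-B\epsilon r-o(r).$$
Therefore $\limsup_{v\to0}|\ell(v)|/\|v\|\le(9+B)\epsilon$. As $\epsilon$ is arbitrary, $\mathcal L$ is differentiable at $\theta$. Taking the union over $K$ proves part 2.

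**Step 4: the gradient.** Let $\theta$ be as in Step 3, and let $M=M_{\psi,\varphi}$ satisfy $M(\theta)=\mathcal L(\theta)$. From $M\le\mathcal L$ we get
$$M(\theta\pm v)\le M(\theta)\pm\xi^\top v+o(\|v\|).$$
By (4)–(6), $\Delta_v^2M(\theta)=o(\|v\|)$. Hence
$$M(\theta+v)=2M(\theta)-M(\theta-v)+o(\|v\|)\ge M(\theta)+\xi^\top v-o(\|v\|).$$
The two bounds prove part 3. ∎

## B Proof of Lemma 2

Restrict $\theta$ to a ball, on which the constants below may depend.

For fixed $z$ and a fixed activation pattern, the pre-activations and outputs of the generator are polynomials in $\theta$. Their first two derivatives are $O(1+\|z\|)$. In particular, $g_\theta(z)$ is Lipschitz in $\theta$ with constant $O(1+\|z\|)$, which gives Assumption 1.

Multiply together all the pre-activation polynomials, over all patterns, that are not identically zero. Let $Z_z$ be the zero set of the product. Its degree is bounded independently of $z$. By Wongkew (1993), the $r$-neighborhood of such a set meets the ball in volume $O(r)$, uniformly in $z$. Therefore
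$$\int\sum_{j\ge1}2^{j/2}\,\mathbb E_z\big[(1+\|z\|)\,\mathbf 1\{\operatorname{dist}(\theta,Z_z)\le2^{-j}\}\big]\,d\theta<\infty ,$$
and the integrand is finite at almost every $\theta$.

By induction over the layers, $g_\theta(z)$ is a single polynomial on any ball that avoids $Z_z$. Set $\partial_\theta g=0$ on $Z_z$. For $\|v\|=r$, the first-order remainder of $g$ is then at most
$$C(1+\|z\|)\big(r^2+r\,\mathbf 1\{\operatorname{dist}(\theta,Z_z)\le r\}\big).$$
Its mean is thus $O(r^{3/2})$ at almost every $\theta$.

In case 1, the first-order remainder of $f_\varphi$ under an input displacement $\delta$ is $O(\|\delta\|^2)$, uniformly in $\varphi$.

In case 2, $f_\varphi$ is affine on each cell of an arrangement of boundedly many hyperplanes. Its remainder is $O(\|\delta\|)$, and it vanishes unless the input lies within $\|\delta\|$ of one of the hyperplanes. Under the Gaussian noise, this event has probability $O(\|\delta\|)$. The mean remainder is again $O(\|\delta\|^2)$, uniformly in $\varphi$.

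Take $\delta=g_{\theta+v}(z)-g_\theta(z)$, so that $\mathbb E\|\delta\|^2=O(r^2)$. Assumption 2 follows with $J_\varphi=\nabla f_\varphi\,\partial_\theta g$ and $\alpha=1/2$. ∎

## C Proof of Theorem 3

Sufficiency follows from Theorem 1. For part 2 we use that $k_\psi$ has Lipschitz constant at most $\mathbb E\|h_\psi(\nu)\|$.

If $\sup_{\mathcal R}V=\infty$, choose laws $\pi_j\in\mathcal R$ with min-variance at least $8^j$. By (1), the mixture $\sum_{j\ge1}2^{-j}\pi_j$ has min-variance at least $4^{-j}8^j$ for every $j$. So $\mathcal R$ contains a law with $V(R)=\infty$. Likewise, if $\sup_{\mathcal R}\mathbb ER=\infty$, then $\mathcal R$ contains a law with $\mathbb ER=\infty$.

Given such an $R$ and a function $N=N(R)\in[0,R]$, let
$$\omega=\big(\pm N,\ \pm\sqrt{R^2-N^2}\big),$$
with independent uniform signs. Then $\|\omega\|=R$, and a quantile transform realizes $\omega$ as a function of a Gaussian $\nu\in\mathbb R^2$. Take $\mathbb P_{\mathcal X}=\delta_0$, the identity critic and $g_\theta=(\gamma(\theta),0)$, with $\theta\in\mathbb R$. Then
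$$\mathcal L(\theta)=2-2\,\mathbb E\cos(N\gamma(\theta)).$$

### C.1 Infinite Min-Variance

Let $\gamma(\theta)=\theta$. Let $N=2^j$ when $2^j\le R<2^{j+1}$ for some $j\ge0$, and let $N=0$ when $R<1$. With $c_j=2^j\,\mathbb P(N=2^j)$,
$$\mathcal L(\theta)=\text{const}-2\sum_{j\ge0}2^{-j}c_j\cos(2^j\theta).$$
By (1),
$$V(R)\le1+3\sum_{j\ge0}\big(2^j\,\mathbb P(R\ge2^j)\big)^2,\qquad\text{where}\quad 2^j\,\mathbb P(R\ge2^j)=\sum_{l\ge j}2^{j-l}c_l .$$
Young's inequality now shows that $V(R)=\infty$ forces $\sum_jc_j^2=\infty$.

We use two classical facts.

- The differentiated Fourier series of a function is Abel summable wherever the function is differentiable (Fatou's theorem; Zygmund, 1959, Chapter III, §7).
- A lacunary trigonometric series that is Abel summable on a set of positive measure has square-summable coefficients (Zygmund, 1959, Chapter V, §6).

The differentiated series here is $2\sum_jc_j\sin(2^j\theta)$. Hence $\mathcal L$ is differentiable only on a null set.

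**Remark.** Apply the same construction when $V(R)<\infty=\mathbb ER$. Theorem 1(b) applies, and $\sum_jc_j=\mathbb EN=\infty$. Suppose $\mathcal L$ were Lipschitz on an interval. A tail of its series, having a short period, would then be Lipschitz on $\mathbb R$. This contradicts Sidon's theorem, which states that a lacunary Fourier series of a bounded function has summable coefficients (Zygmund, 1959, Chapter VI, §6). So this loss is Lipschitz on no interval.

### C.2 Infinite First Moment

Let $N$ be the largest integer that is at most $R$ and congruent to $1$ modulo $4$, with $N=0$ when $R<1$. Then $\mathbb EN=\infty$. For $\gamma=\pi/2+\eta$,
$$\mathcal L(\theta)=2\,\mathbb P(N\ge1)+2\chi(\eta(\theta)),\qquad\chi(s)=\mathbb E\sin(Ns).$$
By Fatou's lemma,
$$\frac1{s^2}\int_0^s\chi=\mathbb E\Big[\frac{1-\cos(Ns)}{Ns^2};\ N\ge1\Big]\to\infty\quad\text{as }s\downarrow0 .$$
So for each $j\ge1$ there is $s_j>0$ with $\chi(s_j)\ge100^js_j$. Since $\chi\le1$, we have $s_j\le100^{-j}$.

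Define $\eta_j$ to have period $50^js_j\le2^{-j}$. On $[0,5^js_j]$ it equals $s_j\sin^2\big(\pi\theta/(5^js_j)\big)$, and it vanishes on the rest of the period. Then $|\eta_j'|\le\pi5^{-j}$, so $\eta=\sum_j\eta_j$ is $C^1$ and Lipschitz.

The support of $\eta_j$ meets $[0,1]$ in measure at most $2\cdot10^{-j}$. Hence $\eta$ vanishes on a subset of $[0,1]$ of measure at least $7/9$.

Let $\eta(\theta)=0$. Within distance $50^js_j$ of $\theta$ there is a point where $\eta\ge s_j$. By continuity, there is also a point $\theta_j$ within this distance where $\eta(\theta_j)=s_j$. Thus $\theta_j\to\theta$ and
$$\frac{\mathcal L(\theta_j)-\mathcal L(\theta)}{|\theta_j-\theta|}\ge\frac{2\cdot100^js_j}{50^js_j}\to\infty .$$
So $\mathcal L$ is not differentiable at $\theta$. ∎

## D Proof of Theorem 4

Put $A_n=n\,\mathfrak S_n^*(\mathcal K)$. By Jensen's inequality, $A_n$ is nondecreasing in $n$.

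### D.1 Upper Bounds

Let $\mu_k(x)=\mathbb E[y'k(x,x')]$, and let $(x_0,y_0)$ be an independent observation. Then
$$\hat T(k)-T(k)=\frac1n\sum_jy_j\Big[\frac1{n-1}\sum_{i\ne j}y_ik(x_j,x_i)-\mu_k(x_j)\Big]+\mathbb E_{x_0,y_0}\,y_0\Big[\frac1n\sum_iy_ik(x_0,x_i)-\mu_k(x_0)\Big].$$
Given $(x_j,y_j)$ or $(x_0,y_0)$, the corresponding bracket is a centered i.i.d. average. We symmetrize, and we remove the labels by the contraction principle (Ledoux and Talagrand, 1991, Chapter 4). This gives
$$\mathbb E\sup_{k\in\mathcal K}\big(\hat T(k)-T(k)\big)\le2\mathfrak S_{n-1}(\mathcal K)+2\mathfrak S_n(\mathcal K)\le4\mathfrak S_{n-1}(\mathcal K). \tag{8}$$
The last step holds because an average of $n$ terms is the mean of its leave-one-out averages.

Since $\hat T(k)$ is unbiased, (8) bounds the expected excess alignment of an empirical maximizer. Approximate maximizers suffice if there is no exact one. Hence $\mathcal E_n\le4A_{n-1}/(n-1)\le8\mathfrak S_n^*$.

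For part 1, fix $h$. By the definition of $\hat h$,
$$T(k_h)-T(\hat k_{\hat h})\le\big[T(k_h)-T(\hat k_h)\big]+W,\qquad W=(T-\hat T)(\hat k_h)+\sup_{k\in\hat{\mathcal K}}(\hat T-T)(k).$$
The quantity $T(\hat k_h)$ is an average of the $m$ independent variables $|\mathbb E_{x,y}\,ye^{ih(\nu_j)^\top x}|^2\in[0,1]$, each with mean $T(k_h)$. By Hoeffding's inequality, the bracket is at most $\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

Given the $\nu_j$, (8) shows that $\mathbb EW\le4\mathfrak S_{n-1}(\hat{\mathcal K})$. Changing one observation changes $W$ by at most $8/n$. McDiarmid's inequality gives $W\le\mathbb EW+\sqrt{32\log(1/\delta)/n}$ with probability at least $1-\delta$. Letting $T(k_h)$ increase to its supremum proves part 1.

### D.2 Lower Bound

We use the standard device of hiding random signs on more points than are observed. Sridharan (2012, Section 8.1) gives a lower bound of this type for linear classes. Here we add an anchor point, which makes the linear part of the quadratic objective dominant.

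Let $N=8n$ and $s=A_N/N$. Repeat each of $n$ points eight times. A sum of eight signs is symmetric and has mean absolute value $35/16>2$. Jensen's inequality therefore gives $A_N\ge2A_n$. In particular, $s\ge\mathfrak S_n^*/4$.

Choose $x_0,\dots,x_N$ that attain $s$ up to $\epsilon$, and draw uniform signs $\sigma_1,\dots,\sigma_N$. An observation is $(x_0,1)$ with probability $1/2$. Otherwise it is $(x_i,y)$, where $i$ is uniform on $\{1,\dots,N\}$ and $y\in\{\pm1\}$ has mean $\sigma_i/4$. Then
$$T(k)=\frac14+\frac1{64N}+\frac{\ell(k)}8+\frac{Q(k)}{64},$$
where
$$\ell(k)=\frac1N\sum_i\sigma_ik(x_0,x_i),\qquad Q(k)=\frac1{N^2}\sum_j\sigma_j\sum_{i\ne j}\sigma_ik(x_j,x_i).$$
Taking the supremum separately for each $j$ gives $\mathbb E\sup_k(\pm Q(k))\le A_{N-1}/N\le s$, for either sign. Also, $\mathbb E\sup_k\ell(k)\ge s-\epsilon$.

Let $\tilde k$ be any estimator, and condition on the sampled indices. They are independent of $\sigma$, and there are at most $n$ of them. The signs at the other indices are independent of $\tilde k$. Hence $\mathbb E\ell(\tilde k)\le A_n/N\le s/2$.

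The excess alignment, averaged over $\sigma$, is therefore at least
$$\frac{s-\epsilon}8-\frac s{16}-\frac{2s}{64}=\frac s{32}-\frac\epsilon8 .$$
Letting $\epsilon\to0$ gives $\mathcal E_n\ge s/32\ge\mathfrak S_n^*/128$. ∎

### D.3 Failure of the Two-Sided Bound

Let $x$ be uniform on $\{0,\pi\}$, let $y=\cos x$, and let $\nu$ be standard normal. Let $\mathcal H$ consist of the samplers $\operatorname{sign}(\nu)\mathbf 1_A(|\nu|)$ with $\mathbb P(|\nu|\in A)\le1/2$.

Frequency $0$ has alignment $0$, and frequencies $\pm1$ have alignment $1$. So $\sup_hT(k_h)=1/2$. If both labels occur in the sample, the empirical maximizer puts every $|\nu_j|$ in $A$. Then $T(\hat k_{\hat h})=1$.

All the kernels involved are mixtures of two fixed kernels. So both Rademacher terms of Li et al. (2019) are at most $\sqrt{2/(n-1)}$. Their bound tends to zero as $n,m\to\infty$, while the absolute difference stays at $1/2$. Their proof applies Hoeffding's inequality to $\hat h$, which depends on the $\nu_j$.

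## E Proof of Corollary 5

**Upper bound.** Fix $x_0,\dots,x_n$ in the unit ball, and define
$$S(\omega)=\frac1n\sum_i\sigma_i\big(\cos(\omega^\top(x_i-x_0))-1\big),\qquad Z_j=\sup_{\|\omega\|\le2^j}|S(\omega)|\quad(j\ge0).$$
The contraction principle gives $\mathbb EZ_j\le2^{j+2}/\sqrt n$. Changing one sign changes $Z_j$ by at most $4/n$, so $\operatorname{Var}Z_j\le4/n$ by the Efron–Stein inequality.

Let $W=\sup_\omega|S(\omega)|/\max\{1,\|\omega\|\}$. Then $W\le\sup_j2^{1-j}Z_j$, so
$$\mathbb EW\le\frac8{\sqrt n}+\sum_{j\ge0}2^{1-j}\,\mathbb E|Z_j-\mathbb EZ_j|\le\frac{16}{\sqrt n}.$$
Put $a=\min\{q,1\}$. Since $|S|\le2$, we have $|S(\omega)|\le2^{1-a}W^a\max\{1,\|\omega\|\}^a$. The last factor has mean at most $2$ under every admissible spectral distribution. Thus $\mathfrak S_n^*(\mathcal K_q)\le32\,n^{-a/2}$, and Theorem 4 gives the claim.

**Lower bounds.** Take $x_0=0$ and $x_i=e_i$. Given $\sigma$, let $\omega$ have coordinates $\pi\mathbf 1\{\sigma_i=-1\}$ for $i\le n$, and zero otherwise. Put total mass $w=(\pi\sqrt n)^{-q}$ on $\pm\omega$ and the remaining mass at the origin. The resulting kernel belongs to $\mathcal K_q$, and
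$$k(x_0,x_i)=1-w+w\sigma_i,\qquad k(x_i,x_j)=1-w+w\sigma_i\sigma_j .$$
The first identity gives $\mathfrak S_n^*\ge w$, which settles $q\le1$. For $q>1$, take $x_0=0$ and all $x_i=e_1$. The two kernels with frequencies $0$ and $\pm e_1$ already give $\mathfrak S_n^*\ge c/\sqrt n$ for a universal $c>0$. Theorem 4 transfers both bounds to $\mathcal E_n$.

Finally, the empirical Rademacher complexity of the union of the unit balls is
$$\frac1n\,\mathbb E_\sigma\sup_k\Big(\sum_{i,j}\sigma_i\sigma_jk(x_i,x_j)\Big)^{1/2}.$$
By the second identity, it is at least $\sqrt w$ when the sample consists of distinct basis vectors. If $x$ is uniform on $d\ge n^2$ basis vectors, this happens with probability at least $1/2$. The expected complexity is then at least $\sqrt w/2\ge n^{-q/4}/(2\pi)$. ∎
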